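# Online Clustering of States in Lumpable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lumpable Markov decision process (MDP), the $S$ states form $m$ clusters whose members share their rewards and their probabilities of moving to each cluster. For one-step problems with $A$ actions and unknown clusters, the minimax regret is $\tilde\Theta(\sqrt{m(S+A)T})$. Extending this result to lumpable MDPs was left open. We show that, for large $T$ and up to logarithms and powers of the horizon, the minimax regret over $T$ episodes is
$$\sqrt{\min\{SA,\ m(S+\kappa A)\}\,T},$$
where $\kappa\in[1,S]$ is the state coverability. The upper bound needs no separation, reachability or simulator. If lumpability holds only up to an error $\epsilon_*$, the extra regret is $\epsilon_*T$ times logarithms and a power of the horizon. Our algorithm adapts an idea of Wang et al. from misspecified clustering of bandits: delete edges with a tolerance, and share information only between direct neighbors. A girth argument shows that fewer than $2m$ shared test actions make all neighborhoods consistent at a given accuracy.

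## 1 Introduction

In episodic reinforcement learning (RL), an agent repeatedly acts in an unknown MDP and aims to match the reward of an optimal policy. With $S$ states and $A$ actions, the minimax regret over $T$ episodes is $\sqrt{SAT}$, up to logarithms and powers of the horizon [5, 6].

Many large MDPs contain states that are interchangeable for decision making. This is formalized by *lumpability*, also called bisimulation [10, 17]. If a partition into $m$ clusters is given, it reduces the problem to one with $m$ states. If it is unknown, the agent must discover which states can share experience while it collects reward. Lee et al. [12] studied the one-step case, called context-lumpable bandits. Lu and Zhang [14] obtained the optimal regret for that case and proposed general lumpable MDPs as the next problem.

Existing results have two limitations. First, the bandit algorithms need states to arrive from a fixed distribution that the agent cannot influence. Second, algorithms that recover the clusters of an MDP [11, 19] assume a block structure, distinguishable clusters, and that random actions reach every state.

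Without these conditions, one good action per cluster is no longer enough. Two actions of nearly equal value may lead to different regions, and either region may hide a better action. To explore cheaply, each state must know *all* of its nearly optimal actions. Testing every action at every state would cost $\sqrt{SAT}$, so states must borrow measurements from each other. Those measurements also contain state-dependent errors inherited from later steps. The clustering problem is therefore misspecified even when the MDP is exactly lumpable.

Wang et al. [20] faced a similar difficulty when clustering users with misspecified linear rewards. They observed that tolerant tests make similarity non-transitive, so errors accumulate along paths in the similarity graph. Their algorithm uses only the direct neighbors of a user, and their analysis compares this neighborhood with the true cluster. We apply this idea to states.

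### 1.1 Our Contributions

**Minimax Regret for Lumpable MDPs.** We prove the regret bound
$$\tilde O\Big(\mathrm{poly}(H)\big(\sqrt{m(S+\kappa A)T}+S^2A+\epsilon_*T\big)\Big),$$
where $H$ is the horizon. The agent need not know the coverability $\kappa$.

**A Matching Lower Bound.** The leading term is optimal in $m,S,A,\kappa$ and $T$ until it reaches the tabular rate. In particular, lumpability alone gives no worst-case improvement, even with two clusters per step.

**One-Hop Clustering with Few Tests.** States compare logarithms of action gaps on a common set of anchor actions. We show that fewer than $2m$ anchors suffice at each accuracy, although the partition is never recovered.

## 2 Related Work

Our work connects clustering of bandits with RL under state aggregation.

Gentile et al. [9] introduced graph-based clustering of bandits using connected components. Wang et al. [20] added the tolerant deletion rule and one-hop filtering to handle misspecification. For context-lumpable bandits, Lee et al. [12] obtained regret $\tilde O(\sqrt{m^3(S+A)T})$ by refining a partition. Lu and Zhang [14] improved this to $\tilde O(\sqrt{m(S+A)T})$ using a shared list of arms. Our random records and list selection adapt these last two works.

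Dong et al. [7] analyze RL with a given aggregation. Ortner [15] aggregates online, without improving the tabular regret bound. Guarantees for block MDPs based on a decoder class, such as [8], multiply a power of $A$ by the log-size of the class. That log-size is $S\log m$ for unrestricted decoders. The works [11, 19] allow unrestricted decoders under regularity and identifiability conditions. With known rewards, [19] obtains a leading term independent of $S$ in that more restrictive setting. Sam et al. [18] obtain sample complexities additive in $S$ and $A$ for low-rank models with a generative model.

We use several other existing tools: coverability [21], logarithmic exploration designs as in [3], and models restricted to frequent transitions as in [16]. Our comparison of estimated and true regret across phases follows [1]. We combine accuracies by Lepski's method [13], and our counting argument comes from greedy graph spanners [2].

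## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. An episode has $H$ steps, each with $S$ states and $A\ge2$ actions. The first state has an unknown distribution. Playing $a$ in state $s$ at step $h$ gives a reward in $[0,1/H]$ with mean $R_h(s,a)$, and a next state drawn from $P_h(\cdot\mid s,a)$. All values therefore lie in $[0,1]$. Value functions at step $H+1$ are zero, and $P_hf(s,a)=\sum_yP_h(y\mid s,a)f(y)$.

**Assumption 3.1 (Approximate lumpability).** The states of each step have an unknown partition into at most $m\le S$ clusters. If $s,s'$ share a cluster at step $h$, then for every $a$,
$$|R_h(s,a)-R_h(s',a)|\le\epsilon_*,\qquad \frac12\sum_Z\big|P_h(Z\mid s,a)-P_h(Z\mid s',a)\big|\le\epsilon_*,$$
where $Z$ ranges over the clusters of step $h+1$. The agent knows $m$ and $\epsilon_*$.

**Remark 1.** Exact lumpability is the case $\epsilon_*=0$. The distribution of the next state *inside* a cluster is unrestricted. Different clusters may be arbitrarily similar, and states may be unreachable.

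A policy may randomize and use the earlier states and actions of its episode. Let $d_h^\pi$ be its distribution at step $h$. Define the action gaps and the policy gap by
$$\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad \mathrm{gap}(\pi)=\sum_h\mathbb E_\pi\Delta_h(s_h,a_h).$$
The policy gap equals the optimal value minus the value of $\pi$. The agent plays $\pi_1,\dots,\pi_T$ and aims to minimize
$$R(T)=\mathbb E\sum_{t=1}^T\mathrm{gap}(\pi_t).$$

## 4 Algorithm

Our algorithm, One-Hop Clustering of States (OHCS), maintains a table $\hat\Delta$ of estimated gaps. Each phase uses the current table to explore cheaply and produces a more accurate table. For a large absolute constant $C$, set
$$L=C\ln(2SAHT),\qquad \tau=\frac1{1000L},\qquad \eta=\frac{10^{-9}}{H^3L^2}.$$

> **Algorithm 1: OHCS**
>
> **Input:** $m,\epsilon_*,T$. **Initialization:** $\epsilon=2H$ and $\hat\Delta\equiv0$.
>
> Repeat the following phase.
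>
> 1. Set $\xi=\eta\epsilon$. Let $\hat\pi$ always play an action with $\hat\Delta_h(s,a)=0$.
> 2. Build a coarse model and exploration designs $\mu_h$, with sizes $M_h$. Set $B=HL^3m\max_hM_h/\eta^2$.
> 3. If $\xi<2H\epsilon_*$ or $\epsilon^2T\le B$, play $\hat\pi$ in all remaining episodes.
> 4. For $h=H,\dots,1$: collect records, select an action list, cluster the states, and compute new gap estimates.
> 5. Replace $\hat\Delta$ by the new table and halve $\epsilon$.

**Coarse Model.** Treat the initial distribution as a transition from a step $0$ with one state–action pair. We build $\hat P_0,\dots,\hat P_{H-1}$ in order. Each has a set of *known* transitions and is zero elsewhere. Let $\hat d^\pi$ denote occupancies in this model, and let
$$\Pi_h=\Big\{\pi:\ \sum_{j=1}^h\sum_{s,a}\hat d_j^\pi(s,a)\hat\Delta_j(s,a)\le\epsilon\Big\}.$$
This set depends only on $\hat P_0,\dots,\hat P_{h-1}$. A *cautious run* of $\pi$ to step $h$ follows $\pi$, but switches to $\hat\pi$ after an unknown transition or after step $h$.

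Let $K_0=1$ and $K_h=SA$ for $h\ge1$. By Lemma G.2, some policy in $\Pi_h$ has model occupancy $\nu_h$ satisfying
$$\sum_{s,a}\frac{\hat d_h^\pi(s,a)}{\nu_h(s,a)}\le K_h\qquad\text{for all }\pi\in\Pi_h. \tag{1}$$
Make $N_h=\lceil808H^3SK_hL/\xi\rceil$ cautious runs of this policy. A transition $(s,a,y)$ is known if it occurs at least $100H^2L$ times at step $h$ in these runs. On known transitions, $\hat P_h$ is the empirical conditional frequency.

**Exploration Designs.** Set
$$w_h(s)=\max_\pi\hat d_h^\pi(s),\qquad u_h(s)=1+Aw_h(s),\qquad M_h=\sum_su_h(s).$$
By Lemma G.2, some policy in $\Pi_H$ has model state occupancy $\mu_h$ such that $\alpha_h(s)=\xi u_h(s)/(M_h\mu_h(s))$ satisfies
$$\sum_s\hat d_h^\pi(s)\alpha_h(s)\le\xi\qquad\text{for all }\pi\in\Pi_H. \tag{2}$$
Terms with $\hat d_h^\pi=0$ are omitted from (1) and (2).

The *scales* are the numbers $\xi,2\xi,4\xi,\dots$ that are at most $1$. State $s$ is *eligible* at scale $\zeta$ if $\alpha_h(s)\le\zeta$. Let $\zeta_0(s)$ be its smallest eligible scale, or $1$ if there is none.

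**Measurements and Records.** At step $h$, we already have functions $0\le\underline V_{h+1}\le\overline V_{h+1}\le1$. To *measure* $(s,a)$ at scale $\zeta$, set $\rho=\zeta+\eta\hat\Delta_h(s,a)$. Take $\lceil2L/\rho^2\rceil$ fresh samples $(r,y)$ and return
$$\underline Q=\mathrm{average}\big(r+\underline V_{h+1}(y)\big)-\rho,\qquad \overline Q=\mathrm{average}\big(r+\overline V_{h+1}(y)\big)+\rho.$$
Measurements are requested in batches. Until a batch is complete, the agent reaches step $h$ by a cautious run of the design policy. It serves a pending request at the state it reaches, if there is one. All remaining actions follow $\hat\pi$.

At each scale $\zeta$, each eligible state selects every action independently with probability
$$q_\zeta(s)=\min\{1,\ Lm\,w_h(s)\zeta/\xi\}.$$
The selected pairs are measured in one batch, and the results are called *records*. To *broadcast* an action is to measure it at all eligible states in one batch.

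**List Selection.** At each scale, scan the records in decreasing order of $\underline Q$. Promote a record $(s,a)$ if
$$\underline Q(s,a)>\overline Q(s,a')+\zeta$$
for every action $a'$ previously promoted at that scale. Broadcast each promoted action, and use the results in later comparisons.

Let $\mathcal L_h$ contain action $1$ and all promoted actions. Every state with an eligible scale measures each action of $\mathcal L_h$ at scale $\zeta_0(s)$, using one batch per action. It then sets
$$\underline V_h(s)=\Big(\max_{a\in\mathcal L_h}\underline Q(s,a)\Big)_+,\qquad \overline V_h(s)=\min\Big\{1,\max_{a\in\mathcal L_h}\overline Q(s,a)\Big\}.$$
Other states use $\underline V_h=0$ and $\overline V_h=1$.

**Cluster Detection.** Fix a scale $\zeta$ and let $\sigma=32\zeta/\tau$. For a measurement of $(s,a)$ at this scale, define
$$\underline\Delta=(\underline V_h(s)-\overline Q)_+,\qquad \overline\Delta=(\overline V_h(s)-\underline Q)_+,\qquad \hat\theta(s,a)=\ln(\sigma+\overline\Delta).$$
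The measurement is *reliable* if $\overline\Delta-\underline\Delta\le\frac\tau2(\sigma+\overline\Delta)$. The logarithm lets us compare poor actions after only a few samples.

Start with the complete graph on the eligible states whose records at this scale are all reliable. Let $\mathcal N(s)$ contain $s$ and its direct neighbors. A *conflict* consists of two records of the same action, held within one set $\mathcal N(s)$, whose values of $\hat\theta$ differ by more than $1/20$. While a conflict exists:

1. Broadcast its action $a$, which becomes an *anchor*.
2. Remove every state whose new measurement is unreliable.
3. Delete every edge $(s,s')$ whose new measurements satisfy $|\hat\theta(s,a)-\hat\theta(s',a)|>3\tau$.

**Update the Table.** Suppose $s$ remains in the graph and $\mathcal N(s)$ holds a record of $a$. Take any such record, with value $\hat\theta$, and set
$$I_\zeta(s,a)=\{x\in[0,1]:|\ln(\sigma+x)-\hat\theta|\le1/10\}.$$
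Otherwise set $I_\zeta(s,a)=[0,1]$.

Starting from $[0,1]$, intersect these intervals from the largest scale downward. Let $\tilde\Delta(s,a)$ be a point of the last nonempty intersection. The new table entry is $\tilde\Delta(s,a)-\min_{a'}\tilde\Delta(s,a')$.

## 5 Theoretical Analysis

This section gives the main results, the key lemmas and an outline of the argument. Complete proofs are in the Appendix. The following quantity measures how much control the agent has over its state.

**Definition 5.1 (State coverability, after [21]).**
$$\kappa=\max_h\sum_s\max_\pi d_h^\pi(s).$$

**Remark 2.** Always $1\le\kappa\le S$, and $\kappa=1$ when actions do not affect states. In a block MDP, each cluster emits states from a fixed distribution, so $\kappa\le m$. The same bound holds when a state consists of a controlled component with $m$ values and an independently evolving exogenous component.

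**Theorem 5.2 (Regret upper bound).** Under Assumption 3.1, OHCS satisfies
$$R(T)\le\tilde O\Big(H^{7/2}\sqrt{m(S+\kappa A)T}+H^7S^2A+H^4\epsilon_*T\Big),$$
where $\tilde O$ hides absolute constants and powers of $\ln(2SAHT)$.

**Discussion and Comparison.** The bound has four sources.

- The quantity $mS$ pays for testing $\tilde O(m)$ shared actions at every state.
- The quantity $m\kappa A$ pays for testing all actions in every set of states that some policy can visit often.
- The term $S^2A$ pays for the coarse model. It grows only polylogarithmically in $T$, and a term of this order also appears in [5].
- The misspecification term has no polynomial dependence on $m,S,A$ or $\kappa$.

**Theorem 5.3 (Regret lower bound).** Let $2\le m\le S$, $1\le\kappa\le S$, $H\ge1+\lceil\log_A\kappa\rceil$ and $T\ge SA$. For every algorithm, there is an exactly lumpable MDP with at most $m$ clusters per step and coverability at most $\kappa$ on which
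$$R(T)\ge\frac1{200H}\sqrt{\min\{SA,\ m(S+\kappa A)\}\,T}.$$

When $m(S+\kappa A)>SA$, a tabular algorithm [5] attains this rate. Thus, for $\epsilon_*=0$ and $T\ge S^3A^2$, the two theorems determine the minimax regret up to logarithms and powers of $H$.

Three special cases are worth noting.

- For $H=1$, only the initial distribution is modeled, so $S^2A$ becomes $S$. This recovers the rate of [14] and extends it to misspecified clusters.
- For block MDPs, the leading term is at most $\sqrt{m(S+mA)T}$, without reachability or identifiability.
- For $\kappa=S$, the regret is of tabular order even when $m=2$.

The analysis allows large errors at states that only poor policies visit.

**Definition 5.4 (Small functions and good tables).** Given $\epsilon$, a nonnegative function $f$ on the states of step $h$ is *$x$-small* if
$$\mathbb E_\pi f(s_h)\le x\,(\epsilon+\mathrm{gap}(\pi))\qquad\text{for all }\pi.$$
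A table is *$\epsilon$-good* if its entries lie in $[0,1]$, every state has a zero entry, and there are $\frac1{4H}$-small functions $e_h$ such that
$$\tfrac12\Delta_h(s,a)-e_h(s)\le\hat\Delta_h(s,a)\le2\Delta_h(s,a)+e_h(s).$$

Let $G(\pi)=\sum_h\mathbb E_\pi\hat\Delta_h(s_h,a_h)$. For a good table, summing these inequalities gives
$$\mathrm{gap}(\pi)\le4G(\pi)+\epsilon,\qquad G(\pi)\le\tfrac94(\epsilon+\mathrm{gap}(\pi)). \tag{3}$$

*Proof sketch for Theorem 5.2.* The following lemmas concern a phase with a good table, on the event of Appendix A. Lemmas 5.6–5.8 apply when the phase reaches Line 4, so that $2H\epsilon_*\le\xi$.

**1. Exploring cheaply.** Constant-factor accuracy in the model is enough to plan exploration.

**Lemma 5.5 (Coarse model).**

(a) A cautious run of $\pi\in\Pi_h$ to step $h$ has $G\le2\epsilon$, and its occupancy at step $h$ is at least $\hat d_h^\pi/2$. Also, $M_h\le S+2\kappa A$.

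(b) If $0\le f\le1$ and $\sum_s\hat d_h^\pi(s)f(s)\le k\xi$ for all $\pi\in\Pi_H$, then $f$ is $(10k+5)\eta$-small.

**2. Obtaining a quantity that can be clustered.** Narrow confidence intervals for $V^*$ are too expensive, because any one state might hide a better action. We instead use the MDP restricted to the lists. For all $s,a$, define
$$Q_h^{\mathcal L}=R_h+P_hV_{h+1}^{\mathcal L},\qquad V_h^{\mathcal L}(s)=\max_{a\in\mathcal L_h}Q_h^{\mathcal L}(s,a),\qquad \Delta_h^{\mathcal L}=(V_h^{\mathcal L}-Q_h^{\mathcal L})_+.$$
Since all states share the lists, these functions are nearly constant on clusters. Put $W_h=\overline V_h-\underline V_h$ and $D_h=V_h^*-V_h^{\mathcal L}$.

**Lemma 5.6 (Short lists suffice).** Each scale has at most $m$ promotions. Every measured interval contains $Q_h^{\mathcal L}(s,a)$, and $\underline V_h\le V_h^{\mathcal L}\le\overline V_h$. Moreover, $W_h$ is $335H\eta$-small and $D_h$ is $21000H^2L\eta$-small.

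**3. Sharing gaps between neighbors.** The next lemma is the key step.

**Lemma 5.7 (One-hop clustering).** Each scale uses fewer than $2m$ anchors. Suppose $s,s'$ share a cluster, both remain in the graph, and $s'$ holds a record of $a$. Then $I_\zeta(s,a)$ contains $\Delta_h^{\mathcal L}(s,a)$, and each of its points $x$ satisfies
$$|x-\Delta_h^{\mathcal L}(s,a)|\le\tfrac14\big(\sigma+\Delta_h^{\mathcal L}(s,a)\big).$$

Members of one neighborhood agree on all anchors to within $O(\tau)$. Members of a connected component could differ by order $m\tau$. Controlling that difference would require $\tau=O(1/m)$ and would lose the optimal dependence on $m$.

**Lemma 5.8 (Progress).** The new table is $\epsilon/2$-good.

Line 4 incurs regret $O(B/\epsilon)$. The stopping rule balances this cost against $\epsilon T$. ∎

## 6 Conclusion

For large $T$, we determined the minimax regret of lumpable MDPs with unknown clusters, up to logarithms and powers of the horizon. Coverability governs the passage from the bandit rate to the tabular rate. Three questions remain: (1) the optimal dependence on $H$, (2) the best replacement for the additive term $S^2A$, and (3) adaptation to unknown $m$ and $\epsilon_*$.

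# Appendix

## A Proof of Theorem 5.2

For the analysis, let the algorithm continue beyond episode $T$, if necessary, until it stops at Line 3. Since $B\ge1$, it stops once $\epsilon\le T^{-1/2}$. For large $C$, there are at most $L$ phases and at most $L$ scales per phase. The largest scale exceeds $1/2$.

**The good event.** A sum $X$ of independent $[0,1]$ variables satisfies
$$\tfrac12\mathbb EX-L\le X\le2\mathbb EX+L \tag{4}$$
except with probability $2e^{-L}$. We require the following events.

- **(E1)** In the model runs, let $n$ count visits to $(s,a)$, let $X$ count transitions $(s,a,y)$, and put $p=P_h(y\mid s,a)$. Then (4) holds and $|X-np|\le\sqrt{2npL}+L$. The latter is Bernstein's inequality conditional on $n$.
- **(E2)** Both averages in every measurement are within $\rho$ of their means. This is Hoeffding's inequality for variables in $[0,2]$.
- **(E3)** Each state selects at most $2Aq_\zeta(s)+L$ actions at scale $\zeta$.
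- **(E4)** Each set $Z\cap\mathcal G_\zeta$ defined in Appendix E whose $w_h$-weight is at least $\xi/(m\zeta)$ holds a record of every action at scale $\zeta$. These sets consist of eligible states and are fixed before the selection. A given action is therefore missed with probability at most $e^{-L}$.
- **(E5)** A batch requesting $n(s)\le K\mu_h(s)$ samples at each state finishes within $\lceil12K\rceil$ episodes. Indeed, Lemma 5.5(a) and (4) give at least $3n(s)-L$ visits to $s$, and every nonzero request has $n(s)\ge L/2$.

The number of individual events is polynomial in $S,A,H,L$. For large $C$, some event fails with probability at most $1/T$.

The initial table is $2H$-good, with $e_h\equiv1/2$. By Lemma 5.8, every table used before the first failure is good.

**Regret of an exploration episode.** Let $c$ be the entry of $\hat\Delta$ for the request served in the episode, and let $c=0$ if none is served. By (3) and Lemma 5.5(a), the conditional regret is at most $9\epsilon+4\mathbb E[c\mid\text{past}]$.

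Whether a failure has already occurred is determined by the past. It therefore suffices to bound the sum of $9\epsilon+4c$ up to the first failure. Later episodes add at most $1$ to the expected regret.

**Cost of the model.** In one phase, this cost is
$$9\epsilon\sum_hN_h=O(H^4S^2AL/\eta)=O(H^7S^2AL^3).$$

**Cost of Line 4.** Fix $h$. A measurement at scale $\zeta$ takes at most $3L/\rho^2$ samples. Since $\rho\ge\zeta$ and $\rho\ge\eta\hat\Delta_h(s,a)$, it contributes at most $3L/(\eta\zeta)$ to the sum of $c$.

By (E3), $\zeta\ge\xi$ and eligibility, a record batch requests at most
$$\Big(\frac{2ALm\,w_h(s)\zeta}{\xi}+L\Big)\frac{3L}{\zeta^2}\le\frac{6L^2m\,u_h(s)}{\xi\zeta}\le\frac{6L^2mM_h}{\xi^2}\mu_h(s)$$
samples at $s$. It contributes at most $6L^2mM_h/(\eta\xi)$ to the sum of $c$. There are at most $L$ record batches.

By Lemmas 5.6 and 5.7, there are $O(mL)$ other batches. Each makes at most one measurement per state. It requests at most $3LM_h\mu_h(s)/\xi^2$ samples at $s$ and contributes at most $3LS/(\eta\xi)$ to the sum of $c$.

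Using (E5) and summing over $h$, the total cost is
$$O\Big(HL^3m\max_hM_h\Big(\frac{\epsilon}{\xi^2}+\frac1{\eta\xi}\Big)\Big)=O(B/\epsilon).$$

**Summing over phases.** Line 4 runs only when $\epsilon>\sqrt{B/T}$, so it costs $O(\sqrt{BT})$ per phase. By (3), the final policy has gap at most $\epsilon$. The stopping rule bounds its regret by
$$\epsilon T\le\sqrt{BT}+2H\epsilon_*T/\eta.$$
In every phase, $B=O(H^7L^7m(S+\kappa A))$. Summing over at most $L$ phases proves the theorem. ∎

## B Proof of Theorem 5.3

We use the following result [4, Theorem 5.1 and its proof]. For $n\ge K\ge2$, there is a gap $\delta$ with the following property. If one uniformly random arm is Bernoulli$(1/2+\delta)$ and the other $K-1$ arms are Bernoulli$(1/2)$, then every algorithm has expected pseudo-regret at least $\sqrt{Kn}/20$ over $n$ rounds.

Take $J$ independent such bandits, with $JK\le T$, $n=\lfloor T/J\rfloor$, and rewards divided by $H$. Each episode presents one uniformly random bandit. Each bandit appears at least $n$ times with probability at least $1/2$, since a binomial median is at least the floor of its mean.

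Condition on the arrivals. The other bandits act as independent internal randomness, so the cited bound applies to the first $n$ appearances of each bandit. The total regret is at least
$$\frac J2\cdot\frac{\sqrt{Kn}}{20H}\ge\frac{\sqrt{JKT}}{60H}. \tag{5}$$
We embed this problem in two ways. In both, the process enters a fixed zero-reward state after the bandit step.

**First construction.** Let $J=S$ and $K=\min\{m,A\}$. The initial state names the bandit, and surplus actions duplicate arm $1$. Cluster states by their best arm. There are at most $m$ clusters, and the coverability is $1$.

**Second construction.** This uses the familiar tree construction [6]. Let $J=m-1$ and $k=\min\{\lfloor\kappa\rfloor,\lfloor S/J\rfloor\}$. The initial state is the root of one of $J$ trees.

Each tree has leaves $0,\dots,k-1$, written with $\lceil\log_Ak\rceil$ digits in base $A$. Its nodes are their prefixes. An action appends its digit if the result is a valid prefix, and appends $0$ otherwise. Rewards occur only at leaves. The $K=kA$ leaf–action pairs form that tree's bandit.

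At each step, give the ancestor of each tree's best leaf its own cluster. Put all other nodes in one background cluster. Background nodes move only to background nodes, and background leaves have identical rewards. Unused states join the background and behave in the same way. This is possible because every level below the roots has a background node.

This MDP is lumpable with at most $m$ clusters per step. Each step has at most $Jk$ reachable states, each reached with probability at most $1/J$. Its coverability is therefore at most $k$. Also, $Jk\ge\frac14\min\{m\kappa,S\}$.

One of the two constructions has
$$JK\ge\max\Big\{S\min\{m,A\},\ \tfrac14A\min\{m\kappa,S\}\Big\}\ge\tfrac18\min\{SA,\ m(S+\kappa A)\}.$$
Substituting into (5) completes the proof. ∎

## C Proof of the Key Lemma 5.7

Let $\theta(s,a)=\ln(\sigma+\Delta_h^{\mathcal L}(s,a))$. By Lemma 5.6, every measurement has $\underline\Delta\le\Delta_h^{\mathcal L}\le\overline\Delta$. A reliable measurement therefore satisfies
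$$|\hat\theta(s,a)-\theta(s,a)|\le-\ln(1-\tau/2)\le\tau. \tag{6}$$
If $s,s'$ share a cluster, Lemma G.1 gives
$$|\theta(s,a)-\theta(s',a)|\le2\xi/\sigma\le\tau. \tag{7}$$
Hence an edge between surviving states of the same cluster is never deleted.

**Counting anchors.** Choose one representative from each cluster, and build an auxiliary multigraph on these representatives. For the $i$-th processed conflict, add an edge $\{r_i,r_i'\}$ joining the representatives of its two record holders. Let $a_i$ be its action. By (6) and (7),
$$|\theta(r_i,a_i)-\theta(r_i',a_i)|>\tfrac1{20}-4\tau. \tag{8}$$

The two holders lie in one neighborhood, so their measurements of every earlier anchor differ by at most $6\tau$. Those measurements were reliable. Consequently,
$$|\theta(r_i,a_j)-\theta(r_i',a_j)|\le10\tau\qquad\text{for }j<i. \tag{9}$$

Consider a cycle of length $\ell$, counting loops and parallel edges as cycles. Let $j$ be its earliest edge. Apply (8) to that edge, and apply (9) with action $a_j$ to all its other edges. The triangle inequality gives
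$$10\tau(\ell-1)>\tfrac1{20}-4\tau.$$
Thus $\ell>1/(200\tau)=5L$. In particular, the auxiliary graph is simple.

Suppose it had $2m$ edges. Repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. A breadth-first search there finds a cycle of length at most $2\lceil\log_2m\rceil$, since otherwise it would reach more than $m$ vertices. This length is less than $5L$, a contradiction.

**Accuracy.** Under the lemma's hypothesis, $s'\in\mathcal N(s)$. At termination there is no conflict. The record used for $I_\zeta(s,a)$ is therefore within $1/20$ of the record at $s'$. By (6) and (7), it is within $1/20+2\tau\le1/10$ of $\theta(s,a)$. This proves containment.

Every $x\in I_\zeta(s,a)$ then has $|\ln(\sigma+x)-\theta(s,a)|\le1/5$. The last claim follows from $e^{1/5}-1<1/4$. ∎

## D Proof of Lemma 5.5

**(a)** For a known transition, (E1) gives $100H^2L\le X\le2np+2L$. Hence $np\ge49H^2L$ and
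$$\Big|\frac X{np}-1\Big|\le\frac{\sqrt2}{7H}+\frac1{49H^2}\le\frac1{4H}.$$
Its estimated and true probabilities are thus within a factor $e^{1/(2H)}$.

Let $\tilde d_h^\pi$ be the true occupancy restricted to paths of known transitions. Multiplying along each path gives
$$\tfrac12\hat d_h^\pi\le\tilde d_h^\pi\le2\hat d_h^\pi,\qquad \tilde d_h^\pi\le d_h^\pi. \tag{10}$$
A cautious run has occupancy at least $\tilde d_h^\pi$ and incurs no estimated gap after switching. This proves both claims about the run. Finally, (10) gives $\sum_sw_h(s)\le2\kappa$.

**(b)** For an unknown transition, $\mathbb EX\ge N_h\nu_h(s,a)p/2$ and $X<100H^2L$. By (4),
$$\nu_h(s,a)p\le404H^2L/N_h.$$
Let $\pi\in\Pi_H\subseteq\Pi_h$. By (1) and (10), its first unknown transition occurs at step $h$ with probability at most
$$808SK_hH^2L/N_h\le\xi/H.$$
It follows that $\mathbb E_\pi f(s_h)\le(2k+1)\xi$ for all $\pi\in\Pi_H$.

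Now take an arbitrary $\pi$. By (3) and (10), its total estimated gap in the model is at most $2G(\pi)\le5(\epsilon+\mathrm{gap}(\pi))$. The mixture that uses $\pi$ with probability
$$\lambda=\frac{\epsilon}{5(\epsilon+\mathrm{gap}(\pi))}$$
and $\hat\pi$ otherwise belongs to $\Pi_H$. Since $f\ge0$, we obtain $\lambda\,\mathbb E_\pi f(s_h)\le(2k+1)\eta\epsilon$, as required. ∎

## E Proof of Lemma 5.6

**Validity.** Suppose $\underline V_{h+1}\le V_{h+1}^{\mathcal L}\le\overline V_{h+1}$. By (E2), every measurement satisfies
$$\underline Q\le Q_h^{\mathcal L}(s,a)\le\overline Q,\qquad \overline Q-\underline Q\le4\rho+P_hW_{h+1}(s,a). \tag{11}$$
Taking maxima over $\mathcal L_h$ proves validity by backward induction.

**Number of promotions.** Suppose $(s_1,a_1)$ was promoted, and $(s_2,a_2)$ is a later record from the same cluster and scale. By Lemma G.1 and the scanning order,
$$\overline Q(s_2,a_1)+\zeta\ge Q_h^{\mathcal L}(s_1,a_1)\ge\underline Q(s_1,a_1)\ge\underline Q(s_2,a_2).$$
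The later record is not promoted. Each cluster therefore supplies at most one promotion per scale.

**Smallness.** Set $x_{H+1}=z_{H+1}=0$ and
$$x_h=\Big(1+\frac1H\Big)(x_{h+1}+123\eta),\qquad z_h=\frac{z_{h+1}+10500HL\eta}{1-1/(2H)}.$$
Then $x_h\le335H\eta$ and $z_h\le21000H^2L\eta\le1/(4H)$. We prove by backward induction that $W_h$ is $x_h$-small and $D_h$ is $z_h$-small.

By the induction hypothesis and Lemma G.3, there are an $x_{h+1}$-small function $\beta$ and a $z_{h+1}$-small function $\beta'$ such that
$$P_hW_{h+1}\le x_{h+1}\Delta_h+\beta,\qquad P_hD_{h+1}\le z_{h+1}\Delta_h+\beta'. \tag{12}$$
Put $b=\beta+4\eta e_h$ and $\gamma=x_{h+1}+8\eta$. The function $b$ is $(x_{h+1}+\eta)$-small, and $\gamma\le\min\{1/(4H),\tau/2\}$.

Since $Q_h^*\ge Q_h^{\mathcal L}$, we have $\Delta_h\le D_h+\Delta_h^{\mathcal L}$. Combining this with (11), (12) and goodness of the table, a measurement at scale $\zeta$ satisfies
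$$\overline Q-\underline Q\le4\zeta+b(s)+\gamma D_h(s)+\gamma\Delta_h^{\mathcal L}(s,a). \tag{13}$$

*Step 1: the accuracy available to each state.* Define
$$\mathcal G_\zeta=\{s:\ \alpha_h(s)\le\zeta,\ b(s)\le\zeta\}.$$
These sets are determined before the records of step $h$ are selected, as (E4) requires.

Let $Z(s)$ be the cluster of $s$. Call a scale $\zeta$ *adequate* for $s$ if
$$s\in\mathcal G_\zeta\qquad\text{and}\qquad w_h(Z(s)\cap\mathcal G_\zeta)\ge\frac{\xi}{m\zeta}.$$
Every scale larger than an adequate scale is adequate. Let $\zeta_1(s)$ be the smallest adequate scale, or $1$ if there is none.

Let $U_\zeta$ contain the states that satisfy the first condition but fail the second. Summing over clusters gives $w_h(U_\zeta)\le\xi/\zeta$. Define
$$f=\min\Big\{1,\sum_\zeta2\zeta\,\mathbb 1_{U_\zeta}\Big\}.$$
Because $\hat d_h^\pi\le w_h$, we have $\sum_s\hat d_h^\pi(s)f(s)\le2L\xi$. Lemma 5.5(b) shows that $f$ is $25L\eta$-small.

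By (2) and the same lemma, $\xi+\min\{1,2\alpha_h\}$ is $30\eta$-small. This function dominates $\zeta_0$.

If every scale is adequate for $s$, then $\zeta_1(s)=\xi$. Otherwise, $\zeta_1(s)$ is at most twice the largest inadequate scale. Considering each possible reason for inadequacy gives
$$\zeta_1\le\xi+\min\{1,2\alpha_h\}+2b+f.$$
Hence $\zeta_1$ is $750HL\eta$-small.

*Step 2: bounding $D_h$.* We claim that, for all $s,a$,
$$Q_h^{\mathcal L}(s,a)-V_h^{\mathcal L}(s)\le14\zeta_1(s)+2\gamma D_h(s). \tag{14}$$
This is immediate if $\zeta_1(s)=1$ or $a\in\mathcal L_h$. Otherwise, put $\zeta=\zeta_1(s)$. By (E4), some $s'\in Z(s)\cap\mathcal G_\zeta$ holds a record of $a$. The record was not promoted, so
$$\underline Q(s',a)\le\overline Q(s',a')+\zeta$$
for some $a'\in\mathcal L_h$. By (13) and $\gamma\le1$,
$$\overline Q(s',a')\le V_h^{\mathcal L}(s')+5\zeta+\gamma D_h(s').$$
If $Q_h^{\mathcal L}(s',a)>V_h^{\mathcal L}(s')$, then $\Delta_h^{\mathcal L}(s',a)=0$, and the record has width at most $5\zeta+\gamma D_h(s')$. Whether or not this condition holds, we obtain
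$$Q_h^{\mathcal L}(s',a)-V_h^{\mathcal L}(s')\le11\zeta+2\gamma D_h(s').$$
By Lemma G.1, replacing $s'$ by $s$ costs at most $2\xi+4\gamma\xi\le3\zeta$. This proves (14).

Apply (14) to an optimal action at $s$. Using $Q_h^*-Q_h^{\mathcal L}=P_hD_{h+1}$ and (12), we get
$$(1-2\gamma)D_h\le\beta'+14\zeta_1.$$
Thus $D_h$ is $z_h$-small.

*Step 3: bounding $W_h$.* Suppose $s$ has an eligible scale, and let $a\in\mathcal L_h$ maximize $\overline Q(s,a)$ in the definition of $\overline V_h(s)$. Both $W_h(s)$ and $\Delta_h^{\mathcal L}(s,a)$ are at most the width of this measurement. Therefore (13) gives
$$W_h\le\frac{4\zeta_0+b+\gamma D_h}{1-\gamma}. \tag{15}$$
This also holds at the other states, where $W_h=\zeta_0=1$. The smallness constant of the right side is at most
$$\frac{121\eta+x_{h+1}+\gamma/(4H)}{1-1/(4H)}\le\frac{1+1/(4H)}{1-1/(4H)}(x_{h+1}+123\eta)\le x_h.$$
This completes the induction. ∎

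## F Proof of Lemma 5.8

Keep the notation of Appendix E, and let $\zeta_2=\max\{\zeta_1,\gamma D_h\}$. We first show that
$$|\tilde\Delta(s,a)-\Delta_h^{\mathcal L}(s,a)|\le\tfrac14\Delta_h^{\mathcal L}(s,a)+16\zeta_2(s)/\tau. \tag{16}$$
This is immediate if $\zeta_2(s)>1/2$. Otherwise, consider any scale $\zeta\ge\zeta_2(s)$. It is adequate for $s$.

Let $s'\in Z(s)\cap\mathcal G_\zeta$. Lemma G.1 gives $\gamma D_h(s')\le\zeta+2\gamma\xi\le3\zeta/2$. By (15), $W_h(s')\le9\zeta$. Together with (13), this shows that every measurement at $s'$ at scale $\zeta$ satisfies
$$\overline\Delta-\underline\Delta\le16\zeta+\gamma\overline\Delta\le\tfrac\tau2(\sigma+\overline\Delta).$$
Thus all states of $Z(s)\cap\mathcal G_\zeta$, including $s$, remain in the graph. By (E4), they hold a record of every action, so Lemma 5.7 applies.

All intervals at scales $\zeta\ge\zeta_2(s)$ therefore contain $\Delta_h^{\mathcal L}(s,a)$. The running intersection remains nonempty through these scales, so $\tilde\Delta(s,a)$ belongs to each of these intervals. The smallest such scale is at most $2\zeta_2(s)$. Lemma 5.7 at that scale proves (16).

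Next, (12) gives
$$\Delta_h-D_h\le\Delta_h^{\mathcal L}\le\Delta_h+P_hD_{h+1}\le\tfrac54\Delta_h+\beta'.$$
Set $e^\circ=D_h+2\beta'+16\zeta_2/\tau$. Then (16) implies
$$\tfrac12\Delta_h-e^\circ\le\tilde\Delta\le2\Delta_h+e^\circ.$$
Evaluating at an optimal action gives $0\le\min_a\tilde\Delta(s,a)\le e^\circ(s)$. After subtracting this minimum, the new table satisfies the inequalities of Definition 5.4 with error function $2e^\circ$.

Since $\gamma\le\tau/2$, the smallness constant of $2e^\circ$ is at most
$$22z_h+24000HL\eta/\tau\le2.5\times10^7H^2L^2\eta\le\frac1{8H}.$$
Replacing $\epsilon$ by $\epsilon/2$ at most doubles this constant. The new table is therefore $\epsilon/2$-good. ∎

## G Technical Lemmas and Their Proofs

**Lemma G.1.** For any nonempty lists, $Q_h^{\mathcal L}(\cdot,a)$ and $V_h^{\mathcal L}$ vary by at most $2H\epsilon_*$ within a cluster. The same holds for $Q_h^*(\cdot,a)$ and $V_h^*$.

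*Proof.* Suppose $V_{h+1}^{\mathcal L}$ varies by at most $o$ within clusters. Write it as the sum of its clusterwise minimum and a remainder in $[0,o]$. By Assumption 3.1, the expectation of the first part differs by at most $\epsilon_*$ between states of one cluster. The expectation of the remainder differs by at most $o$, and the rewards differ by at most $\epsilon_*$.

Thus $Q_h^{\mathcal L}(\cdot,a)$ varies by at most $o+2\epsilon_*$. Maximizing over a common list preserves this bound. Backward induction proves the claim, and full lists give $Q^*$ and $V^*$. ∎

**Lemma G.2.** Let $\mathcal D$ be a nonempty compact convex set of nonnegative vectors, and let $u_i>0$. Some $\mu\in\mathcal D$ satisfies
$$\sum_{i:d_i>0}\frac{u_id_i}{\mu_i}\le\sum_iu_i\qquad\text{for all }d\in\mathcal D.$$

*Proof.* Discard the coordinates that vanish throughout $\mathcal D$. By convexity, some point is positive in all remaining coordinates. A maximizer $\mu$ of $\sum_iu_i\ln\mu_i$ is therefore positive. The derivative in the direction $d-\mu$ is nonpositive, which gives the inequality. ∎

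The lemma applies to the model occupancies of $\Pi_h$. They are a projection of the flow polytope of $\hat P$ intersected with one halfspace, and $\hat\pi\in\Pi_h$.

**Lemma G.3.** If $f$ is $x$-small at step $h+1$, then
$$\beta(s)=\max_a\{P_hf(s,a)-x\Delta_h(s,a)\}$$
is nonnegative and $x$-small at step $h$.

*Proof.* An optimal action shows that $\beta\ge0$. Given $\pi$, let $\pi'$ follow $\pi$ before step $h$, play a maximizing action $a(s)$ at step $h$, and act optimally afterwards. Put $g=\mathbb E_\pi\Delta_h(s_h,a(s_h))$. Then $\mathrm{gap}(\pi')\le\mathrm{gap}(\pi)+g$, and hence
$$\mathbb E_\pi\beta(s_h)=\mathbb E_{\pi'}f(s_{h+1})-xg\le x(\epsilon+\mathrm{gap}(\pi)).$$
∎
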